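# Empirical Bayes, Over-Fitting and the Atom at Zero

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Bhattacharya (2017) estimate sparse normal means using a prior with an atom at zero and $d$ normal components, whose weights, centers and scales are fitted by marginal likelihood. A free component can imitate the atom, and if the atom loses its weight, the posterior median is no longer sparse. We determine how large $d$ may be. For $p$ observations and a finitely supported true prior, the fitted weight of the atom is consistent if and only if $d=o(\sqrt{\log p})$. Throughout this range the superfluous components have total weight $o_P(p^{-1/2})$, and the remaining estimates agree to first order with those of the correctly specified model. Nevertheless, a single superfluous component makes the weight of the atom exactly zero with probability at least a negative power of $\log p$. If the centers are bounded and the component variances are kept below the noise variance, this probability does not tend to zero at all.

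**Keywords:** Empirical Bayes, Hartigan's phenomenon, Over-fitted mixture, Posterior median, Sparse normal mean, Spike-and-slab prior

## 1 Introduction

Suppose we observe
$$X_i=\mu_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad 1\le i\le p,$$
and wish both to estimate the means and to decide which of them vanish. Johnstone and Silverman (2004) do this with the posterior median under a fitted prior consisting of an atom at zero and a slab centered at zero. The nonparametric maximum likelihood estimator (NPMLE) of the prior adapts to clusters among the nonzero means (Jiang and Zhang, 2009), but it does not produce exact zeros. Zhang and Bhattacharya (2017, ZB hereafter) seek both properties. They keep the atom and let the slab be a mixture of $d$ components with fitted centers and scales.

The posterior median is sparse only if the likelihood assigns weight to the atom. However, a narrow component centered close to zero can explain the null observations at least as well. Muralidharan (2010) used a penalty to deal with this near lack of identifiability. In Table 6 of ZB, a design with two signal clusters and 500 zero means gives on average 45.8, 98.5, 203.9 and 280.6 false positives for $d=2,3,4,5$. This leads to our question: *how many components can be fitted before the atom is lost?*

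The answer is $o(\sqrt{\log p})$, and the mechanism is a phenomenon usually regarded as a defect. Hartigan (1985) showed that the likelihood ratio for normal mixtures diverges when the centers are unbounded. For one component against two, its behavior was determined by Bickel and Chernoff (1993), Liu and Shao (2004) and Azaïs et al. (2006). The nonparametric ratio was studied by Jiang and Zhang (2019). We show that chance fluctuations in the tails of the sample draw every superfluous component away from the atom, until the number of components is comparable to the range of the data.

The standard guarantees for over-fitted mixtures assume a fixed order and a compact parameter set. They give the rate $p^{-1/4}$ for the mixing distribution, and slower rates when variances are also fitted (Chen, 1995; Ho and Nguyen, 2016). Le et al. (2026) study the associated weak limits. For a finitely supported truth and bounded centers, Zhang and Volgushev (2025, 2026) prove tightness of the nonparametric likelihood ratio and adaptivity of the NPMLE. Such results do not control the mass at a single point, which is discontinuous in the weak topology. Rousseau and Mengersen (2011) empty the superfluous components by means of a suitable prior on the weights. We obtain emptying from the unpenalized likelihood, with free variances and a growing order, and we find the exact growth rate at which it fails.

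Section 2 contains the main results and their consequences for the posterior median. Section 3 treats bounded parameter sets. The proofs are in the appendix.

## 2 Over-fitted mixture priors

### 2.1 The model and the MMLE

Let the means be drawn independently from
$$G^*=\sum_{j=0}^k\pi_j\delta_{\theta_j},\qquad \theta_0=0,$$
where $k\ge0$, the distinct points $\theta_j$ and the weights $\pi_j>0$ are fixed. This is the random-means version of the clustered designs in ZB. The fitted priors are
$$G=w_0\delta_0+\sum_{j=1}^dw_jN(c_j,\tau_j),\qquad |c_j|\le\max_i|X_i|,\quad \tau_j\ge0. \tag{1}$$
The constraint on the centers is that of ZB, whose scale parameter is $b_j=\tau_j^{-1/2}$. We include $N(c,0)=\delta_c$ so that the maximum is attained.

Write $m_G=\phi*G$, where $\phi$ is the standard normal density. The marginal maximum likelihood estimator (MMLE) $\hat G$ is any measurable global maximizer of $\sum_i\log m_G(X_i)$ over (1). A slab component equal to $\delta_0$ is merged with the atom, so that $\hat w_0=\hat G(\{0\})$. The order $d\ge k$ may depend on $p$.

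### 2.2 Survival of the atom

Let $\hat\vartheta_d=(\hat w_0,(\hat w_j,\hat c_j,\hat\tau_j)_{1\le j\le k})$ and $\vartheta^*=(\pi_0,(\pi_j,\theta_j,0)_{1\le j\le k})$. Thus $\hat\vartheta_k$ is the MMLE that uses the true number of clusters.

**Theorem 2.1.** *Suppose that $k\le d=o(\sqrt{\log p})$. The slab components can be numbered so that*
$$\sum_{j>k}\hat w_j=o_P(p^{-1/2}),\qquad \hat\vartheta_d=\hat\vartheta_k+o_P(p^{-1/2})=\vartheta^*+O_P(p^{-1/2}).$$

The proof is an exchange argument. The components acting on the bulk of the data together gain only $O_P(1)$ in log-likelihood over the truth, however many there are. One additional component in the tails gains an amount that tends to infinity, provided that the other components are too few to have covered all the favorable locations.

**Remark 2.1.** The theorem holds for each fixed $G^*$. It therefore does not conflict with the local minimax bounds of Heinrich and Kahn (2018), in which the true centers may merge as $p$ grows.

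### 2.3 Loss of the atom

**Theorem 2.2.** *There are constants $C$ and $p_0$, depending only on $G^*$, such that for all $p\ge p_0$ and all $d>k$,*
$$P(\hat w_0=0)\ \ge\ \exp\left[-C\left\{1+\min\left(\frac{\sqrt{\log p}}{d},\ \log\log p\right)\right\}\right].$$

The right side stays away from zero along any subsequence on which $d/\sqrt{\log p}$ does. Together with Theorem 2.1, this answers our question.

**Corollary 2.1.** *For $d\ge k$, the estimator $\hat w_0$ is consistent for $\pi_0$ if and only if $d=o(\sqrt{\log p})$. Whenever it is consistent, it is $\sqrt p$-consistent.*

**Remark 2.2.** Theorem 2.2 also gives $E(\hat w_0-\pi_0)^2\ge(\log p)^{-C'}$ for some $C'$, already when $d=k+1$. One extra component thus leaves the limit distribution unchanged, while the mean squared error decays at best logarithmically.

**Remark 2.3.** The NPMLE is unique and has at most $C\log p$ atoms with probability tending to one (Polyanskiy and Wu, 2020, Theorem 1). By translation equivariance, it almost surely has no atom at zero. Hence $P(\hat w_0=0)\to1$ when $d\ge C\log p$. We do not identify the limiting probability when $d\asymp\sqrt{\log p}$, or the best constant in Theorem 2.2. Our results concern global maximizers, which a given run of the EM algorithm need not reach.

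### 2.4 The posterior median

Let $\delta(x;G)$ be the smallest posterior median under $G$. Let $N_p$ be the number of indices $i$ for which exactly one of $\delta(X_i;\hat G)$ and $\delta(X_i;G^*)$ is zero.

**Corollary 2.2.**

*(1) For $d\ge k$, we have $N_p/p\to0$ in probability if and only if $d=o(\sqrt{\log p})$.*

*(2) Suppose that all the means are zero, so that $N_p$ counts false positives. If $1\le d=o(\sqrt{\log p})$, then $N_p=o_P(\sqrt p)$, whereas $EN_p\ge p(\log p)^{-C}$ for large $p$.*

Part (2) includes the two-component estimator of ZB with a normal slab.

## 3 Bounded centers and variances

Bounding the parameters is the customary way to regularize a mixture likelihood. In the present problem it removes the mechanism that protects the atom.

**Theorem 3.1.** *Fix $\bar c>\max_j|\theta_j|$ and $0\le\bar\tau<1$. Replace the constraints in (1) by $|c_j|\le\bar c$ and $0\le\tau_j\le\bar\tau$. Then, for every sequence $d>k$,*
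$$\liminf_{p\to\infty}P(\hat w_0=0)>0.$$

In particular, with $d=k+1$ the estimator $\hat w_0$ is $\sqrt p$-consistent under (1), but becomes inconsistent after we impose bounds that the true prior satisfies.

## 4 Appendix

### 4.1 Notation and preliminary bounds

Unless subscripted, constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $G^*$ (and on $\bar c,\bar\tau$ for Theorem 3.1). Throughout, $p$ is large. Put $L=\sqrt{2\log p}$ and $m=m_{G^*}$, and let $g_{c,\tau}$ be the density of $N(c,1+\tau)$.

For a finite measure $G$ with total mass $|G|$, define
$$\ell(G)=\sum_i\log\frac{m_G}{m}(X_i)-p(|G|-1).$$
Among the multiples of $G$, this is largest at mass one. Hence $\hat G$ maximizes $\ell$ over measures of the form (1) with arbitrary nonnegative weights, which we call *feasible*. We discard components of weight zero. Differentiating in a weight shows that the gradient function (Lindsay, 1983) vanishes at every remaining component, the atom included:
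$$D(c,\tau):=\sum_i\frac{g_{c,\tau}}{m_{\hat G}}(X_i)-p=0. \tag{2}$$

Call $b*\phi$ a *test function* if $b$ is bounded. Constants are test functions, and so are polynomials times $e^{-\varepsilon\mu^2+\beta\mu}$ with $0<\varepsilon<1/2$. Thus there is a bounded $\rho$ such that
$$q(\mu):=\prod_{j=0}^k\left\{1-e^{-(\mu-\theta_j)^2/(4k+4)}\right\}=(\rho*\phi)(\mu).$$
Using a nonnegative function with double zeros at the true atoms is a familiar device; see Zhang and Volgushev (2025, Lemma 2.1).

Define the *cores* $\mathcal C_j=\{(c,\tau):|c-\theta_j|\le\eta,\ 0\le\tau\le\eta\}$. Fix $\eta>0$ so small that they are disjoint and the following hold.

- On $\mathcal C_j$, we have $\int q\,dN(c,\tau)\gtrsim(c-\theta_j)^2+\tau$. Off the cores, this integral is $\gtrsim1$.
- On $\mathcal C_0$, we have $\int q''\,dN(c,\tau)\ge q''(0)/2>0$.
- On the cores, each fixed derivative of $g_{c,\tau}(x)$ in $(c,\tau)$ is $O(e^{x^2/20}m(x))$.

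Components outside the cores are called *outer*. For a mixture $G$ with components $(w,c,\tau)$, set
$$\frac{\Delta(G)}{\sqrt p}=\sum_{\rm outer}w+\sum_{j=0}^k\Big[\Big|\sum_{\mathcal C_j}w-\pi_j\Big|+\Big|\sum_{\mathcal C_j}w(c-\theta_j)\Big|+\sum_{\mathcal C_j}w\{(c-\theta_j)^2+\tau\}\Big],$$
and write $\hat\Delta=\Delta(\hat G)$.

**Lemma 4.1.** *We have $\Delta(G)\lesssim\sqrt p\int|m_G-m|$. Moreover, the core part $G^\circ$ of $G$ satisfies*
$$m_{G^\circ}(x)/m(x)\ge1-C\Delta(G)(1+|x|)/\sqrt p.$$

*Proof.* Since $\int q\,dG=\int\rho\,(m_G-m)$, the outer weights and the quadratic terms obey the first bound. By Hermite interpolation, there are test functions with bounded second derivative and any prescribed values and first derivatives at the $\theta_j$. Their Taylor expansions bound the remaining terms. For the second claim, integrate
$$\phi(x-\mu)\ge\phi(x-\theta_j)\{1+(\mu-\theta_j)(x-\theta_j)-(\mu-\theta_j)^2/2\}$$
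against the components in $\mathcal C_j$ and sum over $j$. ∎

**Tilted laws.** Put
$$s(x)=\pi_0x\phi(x)/m(x),\qquad \psi=s-\rho,\qquad \sigma^2=\int s^2m.$$
Then $|\psi|\lesssim1+|x|$ and $\int\psi m=0$. Also $\int\rho sm=\pi_0q'(0)=0$.

Under $P_h$, let the observations be independent with density proportional to $me^{h\psi/\sqrt p}$, so that $P_0=P$. For $0\le h\le\log L$, the Cauchy–Schwarz inequality gives
$$P_h(\mathcal E)^2\le e^{Ch^2}P_0(\mathcal E)\quad\text{for every event }\mathcal E. \tag{3}$$
All stochastic bounds below are under $P_h$, uniformly in $0\le h\le\log L$ and $d\ge k$, unless stated otherwise.

**Profiles.** The set $I=\{pm\ge1\}$ is an interval $[T_-,T_+]$ with $T_\pm=\pm L+O(1)$. Let $I'=\{pm\ge L^{3/2}\}$, and let $\|\cdot\|$ be the norm of $L^2(I,dx)$. For a finite measure $B$, define on $I$
$$v_B=m_B/m,\qquad a_B=\sqrt{pm}\,v_B.$$
We call $a_B$ the *profile* of $B$. For mixtures with $|c|\le2L$, the logarithms of $m$, $v_B$ and $a_B$ are $CL$-Lipschitz on $I$. Put
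$$\lambda=\sum_i\frac{\delta_{X_i}}{pm(X_i)},\qquad W(a)=\int_Ia\sqrt{pm}\,(d\lambda-dx),\qquad \kappa(a)=\int_Ie^{x^2/20}|a|\sqrt m\,dx,$$
and let $W_h=W-E_hW$. Note that $\kappa(a)\lesssim\|a\|$. Expanding the tilted density on $I$ gives
$$|E_hW(a)|\lesssim h\kappa(a),\qquad E_hW(a)=h\int_Ia\psi\sqrt m+O(L^4p^{-1/2}\kappa(a)). \tag{4}$$

The variable $W_h(a)$ is the empirical process evaluated at $a1_I/\sqrt m$. Hence, for a VC-subgraph class of bounded index with envelope $F$,
$$E_h\sup_a|W_h(a)|^2\lesssim\|F\|^2 \tag{5}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This applies to indicators of intervals. It also applies to profiles of single components, which are exponentials of quadratics times a fixed function.

**A regular event.** With probability tending to one, the following hold.

(a) All $X_i$ lie in $I$, $\max_i|X_i|\ge L/2$, and $\lambda(I)\le L^2$.

(b) Every interval $J\subset I'$ with $|J|\ge1/L$ has $1/2\le\lambda(J)/|J|\le2$.

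(c) $\int(\sqrt{m_{\hat G}}-\sqrt m)^2\le L^6/p$.

Part (a) follows from normal tail bounds and Markov's inequality. For (b), apply Bernstein's inequality to $O(L^2)$ cells of length $1/(10L)$, each with expected count $\gtrsim\sqrt L$.

For (c) we use the following result (Zhang, 2009, Theorem 1; see also Saha and Guntuboyina, 2020, Theorem 2.1). If $G^*$ has compact support, any normal location mixture estimator whose likelihood is at least that of $m$ has squared Hellinger error $O((\log p)^2/p)$, outside an event of probability $O(1/p)$. Inequality (3) transfers this to $P_h$.

We work on (a)–(c) from now on. By (b), a positive function with $CL$-Lipschitz logarithm has comparable $\lambda$-integral and Lebesgue integral on each such $J$.

**Lemma 4.2.** *We have $\hat\Delta\lesssim L^3$. If $B=\sum_jB_j$ is a sum of outer components of $\hat G$, then $\sup_Ia_B\lesssim L^7$, $\sum_j\|a_{B_j}\|\le L^9$, and*
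$$\sqrt p\,|B|\lesssim p^{-1/2}\sum_ie^{X_i^2/20}v_B(X_i)\lesssim\kappa(a_B)+p^{-1/3}. \tag{6}$$

*Proof.* The first claim follows from (c) and Lemma 4.1. Consequently, on $I$,
$$m_{\hat G}/m\ge1-\zeta+v_B,\qquad \zeta(x):=C\hat\Delta(1+|x|)/\sqrt p\lesssim L^4/\sqrt p. \tag{7}$$
Fix $x\in I$ and let $v=v_B(x)$. Either $v\lesssim L^4/\sqrt p$, or (7) and (c), used on an interval of length $1/L$ containing $x$, give $pm(x)\min(v^2,v)\lesssim L^7$. In both cases $a_B(x)\lesssim L^7$. The Lipschitz property gives $\|a_{B_j}\|\lesssim\sqrt L\int_Ia_{B_j}$, which bounds the sum of the norms.

The first inequality in (6) follows from (2) and (7). The middle expression equals $\int_Ie^{x^2/20}a_B\sqrt m\,d\lambda$. Bound it by (b) on $I'$. Off $I'$, the integrand is at most $p^{-2/5+o(1)}$. ∎

### 4.2 Local bounds for the outer components

Let $\mathcal P$ be the set of normalized profiles $\alpha=a/\|a\|$ of the laws $N(c,\tau)$ with $|c|\le2L$ and $\tau\ge0$. Put $\chi(x)=\max_j\theta_jx/2$. Since $m\asymp e^{-x^2/2+2\chi}$, each $\alpha\in\mathcal P$ satisfies
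$$\alpha\asymp e^V,\qquad V=Q-\chi,\qquad Q(x)=\frac{x^2}4-\frac{(x-c)^2}{2(1+\tau)}+\text{const},\qquad \int_Ie^{2V}=1.$$
For $|y|\le L/2$ and $r\ge1$, let $\mathcal P_r(y)=\{\alpha\in\mathcal P:\alpha(y)\ge e^{-r}\}$.

**Lemma 4.3.** *Every $\alpha\in\mathcal P$ is at most $C$ on $[T_-+1,T_+-1]$. On $\mathcal P_r(y)$ we have $|Q'(y)|\lesssim r$, and this class has an envelope $F$ with $\sup F^2\lesssim r$ and $\|F\|\lesssim r$.*

*Proof.* Increasing $r$ by a constant, we may assume that $V(y)\ge-r$. Since $|Q''|\le1/2$ and $\chi$ is Lipschitz, $V\ge V(x)-C$ on one of the two unit intervals adjacent to any $x$. This proves the first claim. Applying it at $y\pm1$ gives $|Q'(y)|\lesssim r$.

At $x=T_+-1$, the identity $Q(x)-Q(y)=(x-y)\{Q'(x)+Q'(y)\}/2$ gives $Q'(x)\le Cr$. Hence, for any $x\in[T_+-1,T_+]$, we have $V\ge V(x)-C$ on $[x-1/r,x]$. Treating the left end in the same way, we obtain $e^{2V}\lesssim r$ throughout $I$. It remains to bound $\|F\|$.

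*Case 1: $Q''\le0$.* Then $V$ is concave. On the part of the segment from $y$ to $x$ lying within $|x-y|/r$ of $x$, we have $V\ge V(x)-C$. Thus $e^{2V(x)}\le Cr/|x-y|$. At distance $t_0=Cre^{2r+2}$ from $y$, this gives $V\le-r-1$. Beyond that distance, concavity yields $V(x)\le-r-|x-y|/t_0$. These bounds define an envelope with squared norm
$$\lesssim r+r\log t_0+t_0e^{-2r}\lesssim r^2.$$

*Case 2: $Q''>0$.* Then $V$ is convex on each of $[T_-,0]$ and $[0,T_+]$. Let $\iota(x)$ be the distance from $x$ to $\{T_-,0,T_+\}$. On one side of $x$, a convex function stays above its value at $x$, so $e^{2V(x)}\le1/\iota(x)$. Put $t_0=e^{2r+2}$. If $t_0\ge L/8$, we already have an envelope with squared norm $\lesssim r+\log L\lesssim r$.

Otherwise $|y|<t_0$ and $V(\pm t_0)\le-r-1$. Convexity gives $V(0)\ge-r$, and then $V'(0+)\le-1/t_0$. With $t=x/T_+\in[0,1]$, the quadratic $V$ satisfies
$$V(x)=(1-t^2)V(0)+t^2V(T_+)+V'(0+)\,x(1-t).$$
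Therefore $e^{2V(x)}\lesssim re^{-\iota(x)/t_0}$, and the same holds for $x<0$. The integral of $\min(r,1/\iota,re^{-\iota/t_0})$ is $O(r)$. ∎

Define
$$Z_r(y)=\sup_{\alpha\in\mathcal P_r(y)}|W_h(\alpha)|,\qquad Y(y)=1+\sum_{r\ge1}r^2e^{-r/2}Z_r(y),$$
where an empty supremum is zero. By (5) and Lemma 4.3, $E_hY(y)\le C$.

**Lemma 4.4.** *Let $|y|\le L/2$. The profiles of the outer components of $\hat G$ sum at $y$ to at most $C\{Y(y)+\hat\Delta+h\}$. For $R\ge1$, those with $\alpha(y)<e^{-R}$ sum to at most*
$$Ce^{-R/2}\{Y(y)+\hat\Delta+h\}+C/L.$$

*Proof.* Group the outer components by the least integer $r\ge1$ for which $\alpha\in\mathcal P_r(y)$. By Lemma 4.2, the groups with $r>10\log L$ contribute $O(1/L)$.

Fix a group with $r\le10\log L$ and profiles $a_j$. Put $a=\sum a_j$, $v=a/\sqrt{pm}$ and $N=\sum\|a_j\|$. By (2) and (7),
$$\int_Ia\sqrt{pm}\le\sum_i\frac{v}{1-\zeta+v}(X_i)\le\sum_i\Big(v-\frac{v^2}{1+v}+2\zeta v\Big)(X_i).$$
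On $I^\circ=[T_-+L^{-1/2},T_+-L^{-1/2}]$ we have $pm\ge e^{\sqrt L/2}$, and so $v\le1$. Hence (b), (4) and (6) yield
$$\int_{I^\circ}a^2\lesssim\{Z_r(y)+\hat\Delta+h\}N+p^{-1/4}.$$

Each $\alpha$ in the group has $\int_{I^\circ}\alpha F\ge\int_{I^\circ}\alpha^2\ge1-CrL^{-1/2}\ge1/2$. It follows that
$$N\le2\int_{I^\circ}aF\lesssim r\Big(\int_{I^\circ}a^2\Big)^{1/2}.$$
Combining the last two displays gives $N\lesssim r^2\{Z_r(y)+\hat\Delta+h+1\}$. Since $a(y)\lesssim e^{-r}N$, summation over $r$ completes the proof. ∎

### 4.3 Near and far components

Fix $R\ge1$. Call an outer component *far* if $\alpha(y)<e^{-R}$ for all $|y|\le R$. Write $\hat G=A+B$, where $B$ now denotes the sum of the far components.

We integrate Lemma 4.4 using $1_{\{|y|>R\}}\le e^{(|y|-R)/2}$, and use Lemma 4.2 for $|y|>L/2$. This gives
$$\kappa(a_B)\lesssim e^{-R/2}(\bar Y+\hat\Delta+h), \tag{8}$$
where $1\le\bar Y=O_P(1)$ does not depend on $R$.

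For any $A'$, define
$$u_{A'}=\sqrt p\,(m_{A'}/m-1),\qquad \Gamma(A')=\ell(A'+B)-\ell(G^*+B).$$
Write $u=u_A$ and $|u|_M^2=\int_{-M}^Mu^2m$. Since $\hat\Delta=o(\sqrt p)$, each of $\mathcal C_1,\dots,\mathcal C_k$ contains a slab component. Thus $B$ has at most $d-k$ components, $G^*+B$ is feasible, and $\Gamma(A)\ge0$.

**Lemma 4.5.** *For fixed $R$ and $M$,*
$$|u(x)|m(x)\le C_R\Delta(A)e^{-x^2/8}, \tag{9}$$
*and there is $Y_R=O_P(1)$ such that*
$$\Gamma(A)\le h\int_I\psi um-\tfrac12|u|_M^2+\Delta(A)\{Y_R+C\kappa(a_B)\}+o_P(1+\Delta(A)^2). \tag{10}$$
*Moreover, there is $Y^*=O_P(1)$, not depending on $R$, such that for every fixed $R$, with probability tending to one,*
$$\hat\Delta\lesssim h+Y^*,\qquad \kappa(a_B)\lesssim e^{-R/2}(h+Y^*). \tag{11}$$

*Proof. Step 1.* An outer component of $A$ belongs to $\mathcal P_R(y)$ for some $|y|\le R$. Thus $|Q'(y)|\lesssim R$, and the component lies in $\mathcal P_{CR^2}(0)$. It has $\tau<2$, since otherwise $Q''\ge1/6$ would contradict the first claim of Lemma 4.3. The bound on $Q'(y)$ then gives $|c|\lesssim R$. Together with Taylor expansion on the cores, this proves (9). The same argument shows that $u$ and $u'$ are at most $C_{R,M}\Delta(A)$ in absolute value on $[-M,M]$.

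*Step 2.* Let $\Xi(c,\tau)=W_h(g_{c,\tau}/\sqrt m)$. On the cores, each derivative of $\Xi$ has bounded second moment. By the Sobolev inequality, its $C^2$ norm there is $O_P(1)$. For the outer components of $A$, Step 1 gives $\|g_{c,\tau}/\sqrt m\|\le C_R$, and hence $|\Xi|\le C_RZ_{CR^2}(0)$. Taylor expansion now yields
$$|W_h(u\sqrt m)|\le Y_R\Delta(A).$$

*Step 3.* With $z=u/\{\sqrt p(1+v_B)\}$, we have
$$\Gamma(A)=\sum_i\log\{1+z(X_i)\}-\sqrt p\int um.$$
Use $\log(1+z)\le z-\{1/2-o(1)\}u^2/p$ on $[-M,M]$, and $\log(1+z)\le z$ elsewhere. By Step 1 and the Glivenko–Cantelli theorem, the quadratic terms sum to $|u|_M^2/2+o_P(\Delta(A)^2)$.

Lemma 4.1 gives $u\ge-C\Delta(A)(1+|x|)$. Therefore
$$\sqrt p\,z\le u+C\Delta(A)(1+|x|)v_B,\qquad -\sqrt p\int_{I^c}um\le o(1).$$
Now (4), (6) and Step 2 prove (10).

*Step 4.* By (9) and Lemma 4.1, we can choose $M=M(R)$ so that
$$\Delta(A)\lesssim|u|_M,\qquad \Big|\int_I\psi um\Big|\lesssim|u|_M,$$
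with constants independent of $R$. Since $\Gamma(A)\ge0$, (10) gives $\Delta(A)\lesssim1+h+Y_R+\kappa(a_B)$. By (6), the same bound holds for $\hat\Delta=\Delta(A)+\sqrt p|B|$. Insert (8) for one sufficiently large $R$ and absorb the term $Ce^{-R/2}\hat\Delta$. This proves the first part of (11). The second part then follows from (8). ∎

We also record a consequence of (6). Suppose that $|u_{A'}|\le K(1+x^2)$ on $I$, with $K\le L$, and let $B'$ consist of some of the components of $B$. Then
$$|\ell(A'+B')-\ell(G^*+B')-\ell(A')|\le\frac2{\sqrt p}\sum_i(|u_{A'}|v_{B'})(X_i)\lesssim K\{\kappa(a_B)+p^{-1/3}\}. \tag{12}$$

### 4.4 Proof of Theorem 2.1

In this subsection $h=0$ and $d=o(L)$.

**Lemma 4.6.** *For fixed $R$,*
$$\sup_{w\ge0,\ |c|\le L/2}\{\ell(G^*+B+w\delta_c)-\ell(G^*+B)\}\to\infty\quad\text{in probability.}$$

*Proof.* Let $\theta_+$ be the largest true atom and $\pi_+$ its weight. For $y\in[L/8,L/4]$, a suitable multiple of $\delta_{(y+\theta_+)/2}$ has profile
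$$\beta_y(x)=e^{-(x-y)^2/4}\{\pi_+\phi(x-\theta_+)/m(x)\}^{1/2}.$$
Write the profiles of the far components as $a_j\asymp\tilde a_j:=\|a_j\|e^{V_j}$, and set
$$H_j(y)=\int_Ie^{-(x-y)^2/4}\tilde a_j(x)\,dx,\qquad H=\sum_jH_j.$$
For $v,v'\ge0$ we have $\log\{1+v'/(1+v)\}\ge v'-vv'-v'^2/2$. By (a) and (b), adding the new component therefore gains at least
$$W(\beta_y)-\int_I\beta_ya_B\,d\lambda-\tfrac12\int_I\beta_y^2\,d\lambda-o(1)\ge W(\beta_y)-CH(y)-C. \tag{13}$$

Fix $\varepsilon>0$. By Lemma 4.4 and (11), the sum of $H(y)$ over the integers in $[L/8,L/4]$ is $O_P(L)$. So there is a constant $K$ such that, with probability at least $1-\varepsilon$, at least three quarters of these integers have $H(y)\le K$. Divide the integers into consecutive blocks of a fixed length $n$.

Each set $\{x\in I:\tilde a_j(x)>t\}$ is a union of at most four intervals. Gaussian convolution does not increase the number of sign changes (Karlin, 1968), so $H_j-t$ has at most eight sign changes for every $t>0$. Integrating over $0<t<2K$, we find that the oscillations of $H_j\wedge2K$ over the blocks sum to at most $16K$.

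If a block contains points with $H\le K$ and with $H>2K$, then $\sum_j(H_j\wedge2K)$ oscillates by at least $K$ on it. There are at most $16d=o(L)$ such blocks. Hence $H\le2K$ throughout at least two thirds of the blocks.

The functions $\beta_y/\sqrt{pm}$ tend to zero uniformly on $I$. By Lindeberg's theorem, the values of $W(\beta_y)$ on a block converge in law, uniformly over blocks, to a centered Gaussian vector with covariances $\sqrt{2\pi}\,e^{-(y-y')^2/8}$. The maximum of this vector tends to infinity in probability as $n\to\infty$.

Given any $K'$, choose $n$ so that each block has $\max W(\beta_y)>K'$ with probability at least $1-\varepsilon/2$. By Markov's inequality, at least half of the blocks do so, with probability at least $1-\varepsilon$. Some block then has both properties, and (13) exceeds $K'-2CK-C$ at one of its points. Since $K'$ and $\varepsilon$ are arbitrary, the lemma follows. ∎

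*Proof of Theorem 2.1.* By (10) and (11), $\Gamma(A)=O_P(1)$. If $A$ has more than $k$ slab components, every measure in Lemma 4.6 is feasible, so the supremum there is at most $\Gamma(A)$. Thus, with probability tending to one, $A$ consists of the atom and exactly one component in each of $\mathcal C_1,\dots,\mathcal C_k$.

It follows that, for every fixed $R$, the measure $B$ is the whole outer part of $\hat G$ with probability tending to one. Letting $R$ grow in (11) gives $\kappa(a_B)=o_P(1)$. By (6), $|B|=o_P(p^{-1/2})$. Also, $\hat\Delta=O_P(1)$ gives $\hat z:=\sqrt p(\hat\vartheta_d-\vartheta^*)=O_P(1)$.

Let $A(z)$ have parameter $\vartheta^*+z/\sqrt p$, where $z$ ranges over the convex cone with nonnegative variance coordinates. By (12) and Taylor expansion, uniformly for bounded $z$,
$$\Gamma(A(z))=\ell(A(z))+o_P(1)=z^\top S_p-\tfrac12z^\top\Sigma z+o_P(1).$$
Here the normalized score $S_p=O_P(1)$ does not depend on $d$. The matrix $\Sigma$ is the Gram matrix in $L^2(dx/m)$ of the parameter derivatives of the marginal density. It is nonsingular because translates of $\phi,\phi',\phi''$ at distinct points are linearly independent.

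Since $\hat z$ maximizes $\Gamma(A(z))$ among feasible choices, strict concavity places it within $o_P(1)$ of the maximizer of the quadratic over the cone. The same holds for $d=k$, which proves the theorem. ∎

### 4.5 Proofs of Theorems 2.2 and 3.1

Let $d>k$ and $\Pi=\min(L/d,\log L)$. We first bound the cost of freeing one component.

**Lemma 4.7.** *Deleting at most one component of $B$ gives a measure $B'$ with at most $d-k-1$ components and*
$$\ell(G^*+B)-\ell(G^*+B')\le O_P(\Pi)+Ch\kappa(a_B).$$

*Proof.* If $B$ has fewer than $d-k$ components, take $B'=B$. Otherwise, by concavity of the logarithm, the costs of deleting the individual components sum to at most $\ell(G^*+B)$. Also, the cost of deleting $B_j$ is at most $\ell(G^*+B_j)$.

For $a\ge0$ and $v=a1_I/\sqrt{pm}$, put
$$\Lambda(a)=\sum_i\log\{1+v(X_i)\}-pE_hv(X_1)=W_h(a)-\sum_i\{v-\log(1+v)\}(X_i).$$
By (4), $\ell(G^*+B)\le\Lambda(a_B)+Ch\kappa(a_B)$, and likewise for $B_j$. Since $d\le(k+1)(d-k)$, it suffices to show that
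$$\Lambda(a_{B_1})\le O_P(\log L),\qquad \Lambda(a_B)\le O_P(L).$$

*Step 1: one component.* For fixed $a$, we have $E_he^{\Lambda(a)}\le1$. By (5), the supremum of $|W_h(1_J)|$ over intervals $J\subset I$ is at most $L$ with probability tending to one. Integration by parts and (a) then give
$$|\Lambda(a)-\Lambda(\tilde a)|\le L^C\|a-\tilde a\|_{C^1(I)}\qquad\text{for }0\le a,\tilde a\lesssim L^7.$$

A single profile equals $\exp(b_0+b_1x+b_2x^2)/\sqrt m$ with $|b_1|\le2L$ and $|b_2|\le1/2$. If it is $O(L^7)$, then either $|b_0|\le CL^2$ or its $C^1$ norm is at most $1/p$. A grid of coefficients with $L^{C'}$ points, together with $a=0$, therefore approximates $\Lambda$ to within one. Markov's inequality and a union bound prove the first claim.

*Step 2: the whole sum.* There are $O_P(\sqrt L)$ observations outside $I'$. By Lemma 4.2, this region contributes at most $O_P(\sqrt L\log L)$ to $\Lambda(a_B)$.

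Partition $I'$ into $O(L)$ intervals $J$, with lengths in $[1/L,1]$ that shrink geometrically toward the two ends. We can arrange that $\sum|J|^{-1}\lesssim L$, that the tripled intervals $3J$ have bounded overlap, and that $3J\subset I'$ unless $|J|\lesssim1/L$.

The function $m_B(x)e^{x^2/2}$ is a mixture of exponentials, and $(\log m)''$ is bounded. So on $3J$, the profile $a=a_B$ is a convex function times a factor whose logarithm is uniformly bounded and Lipschitz. Hence the variation of $a$ on $J$ is $\lesssim\sup_Ja$. Moreover, $a\gtrsim\sup_Ja$ on an interval of length $|J|$ in $3J\cap I'$. This follows from convexity when $3J\subset I'$, and from the Lipschitz bound on $\log a$ otherwise.

Put $N_J=|J|^{1/2}\sup_Ja$ and $\xi_J=|J|^{-1/2}\sup|W_h(1_{J'})|$, the latter supremum being over intervals $J'\subset J$. By (5), $E_h\xi_J^2\le C$. Integration by parts, (b) and the inequality $v-\log(1+v)\gtrsim\min(v^2,v)$ give
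$$\Lambda(a1_{I'})\le\sum_J\left\{C\xi_JN_J-C^{-1}\min\big(N_J^2,\ N_J|J|^{1/2}L^{3/4}\big)\right\}.$$
By Chebyshev's inequality, $C^2\xi_J\le|J|^{1/2}L^{3/4}$ for all $J$, outside an event of probability $O(L^{-1/2})$. The sum is then at most $C'\sum_J\xi_J^2=O_P(L)$. ∎

*Proof of Theorem 2.2.* Take $h=K\sqrt{1+\Pi}$ for a constant $K\ge1$. Then $h\le\log L$ for large $p$. We show that $P_h(\hat w_0=0)\ge1/2$ when $K$ is large enough. The theorem then follows from (3).

*Step 1: the fit follows the tilt.* Let $A^*$ be $G^*$ with its atom at zero moved to $h/\sqrt p$. It has $k+1$ slab components, so $A^*+B'$ is feasible. On $I$ we have $u_{A^*}=hs+O(L^4/\sqrt p)$. Expanding the logarithm and using (4) with $\int\psi sm=\sigma^2$ gives
$$\ell(A^*)=h^2\sigma^2/2+O_P(h)+o_P(h^2).$$
Since $\ell(A+B)\ge\ell(A^*+B')$, Lemma 4.7 and (12) imply
$$\Gamma(A)\ge h^2\sigma^2/2-Ch\kappa(a_B)-O_P(h+\Pi)-o_P(h^2). \tag{14}$$

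On the other hand, $\int\rho um=\sqrt p\int q\,dA\ge0$. Completing the square in (10) and using (9), we obtain
$$\begin{aligned}\Gamma(A)\le{}&h^2\sigma^2/2-\tfrac12|u-hs|_M^2-h\sqrt p\int q\,dA\\&+\Delta(A)\{Y_R+C\kappa(a_B)+C_Re^{-M}h\}+o_P(1+\Delta(A)^2).\end{aligned} \tag{15}$$

Fix a small $\varepsilon>0$. Choose $R$ large, then $M$, and then $K$. By (11), (14) and (15), with probability at least $0.9$ for all large $p$,
$$\Delta(A)\lesssim h,\qquad |u-hs|_M+\sqrt p\int q\,dA+\kappa(a_B)\le\varepsilon h. \tag{16}$$
By (9), our choice of $M$ can also ensure that $\int|u-hs|m\lesssim\varepsilon h$.

*Step 2: a slab component lies near zero.* Choose a test function $t=b*\phi$ as in Lemma 4.1 that vanishes at every $\theta_j$, with $t'(0)=1$ and $t'(\theta_j)=0$ for $j\ge1$. Then
$$\sqrt p\int t\,dA=\int bum=h\pi_0+O(\varepsilon h),\qquad \int t\,dA=\sum_{\mathcal C_0}wc+O\Big(\int q\,dA\Big).$$
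For small $\varepsilon$, (16) gives $\sum_{\mathcal C_0}wc>0$. Thus $\hat G$ has a slab component $(\hat c,\hat\tau)\in\mathcal C_0$ with $\hat c\ne0$.

*Step 3: the gradient is strictly concave near zero.* For $(c,\tau)\in\mathcal C_0$, write $g''=\partial_c^2g_{c,\tau}$. Since $m_{\hat G}/m=1+u/\sqrt p+v_B$,
$$\frac{\partial_c^2D(c,\tau)}{\sqrt p}=\frac1{\sqrt p}\sum_i\frac{g''}m(X_i)-\frac1p\sum_i\Big\{\frac{g''}m\,\frac m{m_{\hat G}}\,(u+\sqrt p\,v_B)\Big\}(X_i).$$
By (4) and the $C^2$ bound on $\Xi$, the first term is, uniformly on $\mathcal C_0$,
$$h\int sg''-h\int q''\,dN(c,\tau)+O_P(1).$$

In the second term, $|g''|/m\lesssim e^{x^2/20}$ and $m/m_{\hat G}\le2$. We split it into three parts.

- The part involving $v_B$ is $O(\varepsilon h)$, by (6) and (16).
- The part involving $u$ on $|x|>M$ is $O(\varepsilon h)$ outside an event of probability $0.1$, provided that $M$ was chosen large enough. This follows from (9) and Markov's inequality.
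- On $[-M,M]$, the ratio $m/m_{\hat G}$ tends to one uniformly. The remaining part is therefore $\int_{-M}^Mg''u+o_P(h)=h\int sg''+O(\varepsilon h)$.

The terms $h\int sg''$ cancel, leaving
$$\sup_{\mathcal C_0}\ p^{-1/2}\partial_c^2D\le-hq''(0)/2+C\varepsilon h+O_P(1).$$
For small $\varepsilon$ and large $K$, this is negative, and Step 2 applies as well, with probability at least $1/2$.

*Step 4: the atom has no weight.* On that event, the heat equation gives $\partial_\tau D=\frac12\partial_c^2D<0$ on $\mathcal C_0$. Decreasing a positive $\hat\tau$ would increase the likelihood, so $\hat\tau=0$. Stationarity in the weight and the center gives
$$D(\hat c,0)=\partial_cD(\hat c,0)=0.$$
Since $D(\cdot,0)$ is strictly concave on $[-\eta,\eta]$ and $\hat c\ne0$, we have $D(0,0)<0$. By (2), $\hat w_0=0$. ∎

*Proof of Theorem 3.1.* Take $\eta<\bar c$. Sections 4.1–4.3 use only stationarity in the weights and feasibility of $G^*$ and $G^*+B$, so they remain valid. Because $\bar\tau<1$, the norms $\|g_{c,\tau}/\sqrt m\|$ are bounded over the permitted components, while $g_{c,\tau}(0)$ is bounded below. Hence no component is far once $R$ is large.

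Thus $B=B'=0$ and $A^*$ is feasible. The preceding proof applies with $\Pi=0$ and $h=K$, and (3) gives $P(\hat w_0=0)\ge e^{-CK^2}/4$ for large $p$. ∎

### 4.6 Proof of Corollary 2.2

The posterior median is zero if
$$P(\mu<0\mid x)<1/2<P(\mu\le0\mid x),$$
and it is nonzero if either inequality is strictly reversed. Under any prior, each of these two probabilities is continuous in $x$, and is either strictly decreasing or identically $0$ or $1$. Under $G^*$, the displayed inequalities hold on a nonempty open interval.

If $d=o(L)$, Theorem 2.1 shows that the two probabilities under $\hat G$ converge in probability to those under $G^*$, uniformly on compact sets. Hence $N_p/p\to0$ in probability.

If $\hat w_0=0$, a zero median requires $P(\mu<0\mid x)=1/2$. So almost surely at most one of the $p$ estimates is zero, while the oracle sets an asymptotically positive fraction of them to zero. Theorem 2.2 now gives the converse in part (1), and the lower bound on $EN_p$ in part (2).

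Finally, a nonzero median requires the slab to have posterior probability at least $1/2$. By (2), these probabilities sum over the sample to $p(1-\hat w_0)$. When $k=0$, Theorem 2.1 therefore yields $N_p\le2p(1-\hat w_0)=o_P(\sqrt p)$. ∎
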